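# Growth Laws of Adversarial Training Without a Robust Max-margin Classifier

Claude

*Autonomous unpublished manuscript*

**Abstract.** Adversarial training of a linear classifier is known to converge in direction to the robust max-margin (RM) classifier, provided that this classifier exists. We determine what happens without that proviso. Each data point has its own ellipsoid of perturbations, and the worst-case logistic loss is minimized by gradient flow or by a descending discretization of it. For every dataset, the iterates converge after division by $t^\rho$ or by $t^\rho(\log t)^{1-\rho}$. The exponents that occur are exactly $0$ and the rational numbers in $[1/3,1/2)$. If the ellipsoids have $k$ different shapes, only finitely many laws are possible, whatever the dimension and the sample size, and we characterize them exactly. For Euclidean balls with point-dependent radii, we read the law and the limiting classifier off the data.

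## I. Introduction

Adversarial training [2] protects a classifier against perturbations of its input by minimizing a worst-case loss. This loss often has no minimizer. The weights then diverge, and the manner in which they diverge decides which classifier is learned and how soon.

For unperturbed data there are two behaviors. Gradient descent (GD) on the logistic loss either converges or diverges like $\log t$ [3], [4]. Logarithmic growth persists in adversarial training when the data can be separated despite the adversary [5], [6], even for large step sizes [7]. Salehi and Hassibi [1] gave each data point its own perturbation set and identified the limiting direction as the RM classifier. They also observed that this classifier can fail to exist for separable data. For a common radius, Li et al. [5] showed that the loss has a minimizer when the radius exceeds the margin. These results leave out the instances that have neither an RM classifier nor a minimizer.

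We ask how fast adversarial training can diverge when the perturbation sets vary from point to point, and we answer this for ellipsoids. Besides the two known behaviors there is an infinite family of power laws. No exponent lies between $0$ and $1/3$, and every rational number in $[1/3,1/2)$ occurs. The excess loss is therefore either $O(t^{-1}\log^2t)$ or at least of order $t^{-1/3}$. With $k$ shapes, the largest exponent is $(2^k-1)/(2^{k+1}-1)$.

We know of no earlier classification of this kind, but several works are related. Ji et al. [8] compare the directions of GD and of the regularization path. An exponent $1/3$ has been found for softmax models trained on continuous distributions [9], [10]. Lourenço et al. [11] construct near-optimal points for second-order cone programs with unattained optima, and exponents that double at each level of degeneracy go back to Sturm [12]. Our answer is expressed through a restricted form of Reznick's mediated sets [13], whose relation to second-order cones is developed in [14]. The restrictions come from the logistic loss, and they account for the gap below $1/3$ and for the logarithmic factor.

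Section II collects background, and Section III sets up the problem. Section IV states the results, and Sections V to VIII prove them.

## II. Preliminaries

### A. Notations

We write $\|\cdot\|$ for the Euclidean norm, $\mathcal B$ for its unit ball, and $[n]=\{1,\dots,n\}$. The loss is $\ell(u)=\log(1+\exp(-u))$. The relation $f\asymp g$ means $f=O(g)$ and $g=O(f)$. Constants, including those written $C$, may depend on the data and on the sequence of iterates. They do not depend on the large parameters $t,s$ or on the small parameter $\delta$. Throughout, $\Lambda=\log(1/\delta)$.

### B. Background: three tools

**(T1)** A semialgebraic function of $s$ has, for large $s$, a convergent Puiseux expansion $\sum_e c_es^e$. The exponents are bounded above and are rational with a common denominator. Functions defined by first-order formulas from semialgebraic data are semialgebraic [17]. We write $\deg$ for the leading exponent, with $\deg0=-\infty$.

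**(T2)** If a finite system of linear equations and inequalities is solvable, the distance from any point to its solution set is at most a constant times the largest violation at that point [18]. If it is unsolvable, the largest violation is bounded away from zero, by Farkas' lemma.

**(T3)** A function on a half-line that is definable in the real field with exponentiation is eventually $C^1$ and has a limit in $[-\infty,\infty]$. Its derivative is definable too [19], [20].

## III. Binary Classification with Ellipsoidal Perturbation

Let $(x_i,y_i)\in\mathbb R^p\times\{\pm1\}$, $i\in[n]$, be the data. The perturbation set of the $i$-th point is
$$\mathcal S_i=\epsilon_iA_{j(i)}^T\mathcal B,\qquad \epsilon_i\ge0,\quad j(i)\in[k].$$
The *shapes* $A_1,\dots,A_k$ are arbitrary matrices with $p$ columns. Flat ellipsoids are allowed, so the adversary may control different features of different points. Such sets also model missing features [16]. The setting of [1] is $k=1$ and $A_1=I$. We call the data together with these sets an *instance*.

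Since each $\mathcal S_i$ is symmetric, we replace $x_i$ by $y_ix_i$ and assume that all labels are $+1$. The *robust margins* and the worst-case loss are
$$m_i(w)=x_i^Tw-\epsilon_i\|A_{j(i)}w\|,\qquad L(w)=\sum_{i=1}^n\max_{z\in\mathcal S_i}\ell\big((x_i+z)^Tw\big)=\sum_{i=1}^n\ell(m_i(w)).$$
Each $m_i$ is Lipschitz, positively homogeneous and superadditive. The loss $L$ is convex and Lipschitz. Put $L^*=\inf L$.

The RM classifier is the shortest $w$ with $m_i(w)\ge1$ for all $i$. Let $B$ be the set of indices whose robust margins stay bounded along a minimizing sequence of $L$. Section V-A shows that $B$ does not depend on the sequence. The RM classifier exists exactly when $B$ is empty.

## IV. Main Results

Section IV-A defines the numbers that index the growth laws. Section IV-B gives the classification, and Section IV-C makes it explicit for balls.

### A. Ladders

**Definition 1.** A *ladder of height* $a>0$ is a finite set $E\subset[0,a)$ containing $0$, together with a choice, for each $e\in E$, of two numbers
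$$e^-<e<e^+\quad\text{in }E\cup\{-1,a\},\qquad e^-+e^+=2e.$$
It is *strict* if no $e^-$ equals $0$. The set $\mathcal A_k$ consists of $0$ and the heights of ladders with $|E|\le k$. The set $\mathcal A_k^\circ$ is defined in the same way from strict ladders.

**Lemma 1.** *$\mathcal A_k$ is a finite set of rational numbers in $\{0\}\cup[1,2^k-1]$. Both $1$ and $2^k-1$ belong to $\mathcal A_k^\circ$. Every rational $a\ge1$ is the height of a strict ladder.*

*Proof.* Necessarily $0^-=-1$ and $0^+=1$, so $a\ge1$. Also $e^++1\le2(e+1)$. Passing from $e$ to the next element of $E\cup\{a\}$ therefore at most doubles $e+1$, which gives $a+1\le2^k$.

Consider the walk that starts at $0$, moves from $e$ to $e^-$ or $e^+$ with equal probability, and stops at $-1$ or $a$. It stops almost surely and is a bounded martingale, so
$$\Pr(\text{the walk stops at }a)=\frac1{a+1}.\tag{1}$$
This probability is rational and depends only on the transition graph. There are finitely many such graphs for each $k$.

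The set $\{2^r-1:0\le r<k\}$, with every $e^-=-1$, is a strict ladder of height $2^k-1$. Its case $k=1$ has height $1$. For rational $a>1$, write $a=P/Q$ with $P\ge Q+2$, and take $E=\{0,1/Q,\dots,(P-1)/Q\}$. Use $e^-=-1$ for $e\in\{0,1/Q\}$ and $e^\pm=e\pm1/Q$ otherwise. ∎

### B. Growth of the Iterates

The GD iterates are $w_{t+1}=w_t-\eta g_t$ with $g_t\in\partial L(w_t)$. Since $L$ need not be smooth, we isolate the standard inequality that the analysis uses (see, e.g., [8]).

**Assumption 1.** There are $\eta>0$ and a summable sequence $b_t\ge0$ such that, for all $t\ge t_0$ and all $v\in\mathbb R^p$, we have $L(w_{t+1})\le L(w_t)$ and
$$\|w_{t+1}-v\|^2\le\|w_t-v\|^2+2\eta\big(L(v)-L(w_{t+1})\big)+b_t.\tag{2}$$

Call an instance *regular* if all the $\|A_jw\|$ are bounded away from zero on some set $\Omega=\{L\le L^*+\delta_0\}$ with $\delta_0>0$. An instance with invertible shapes and no minimizer is regular, because $L(0)>L^*$.

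**Lemma 2.** *Assumption 1 holds, from every initialization,*

1. *on every instance and for every $\eta>0$, for gradient flow sampled at times $\eta t$ and for implicit GD, $w_{t+1}\in w_t-\eta\,\partial L(w_{t+1})$;*
2. *on every regular instance, for GD with sufficiently small $\eta$.*

*Proof.* Along the flow, $L$ is nonincreasing and $\frac{d}{d\tau}\|w-v\|^2\le2(L(v)-L(w))$. For implicit GD, expand $\|w_t-v\|^2$ around $w_{t+1}$ and use convexity. Both give (2) with $b_t=0$, and $v=w_t$ then gives monotonicity.

For GD, convexity gives
$$\|w_{t+1}-v\|^2\le\|w_t-v\|^2+2\eta(L(v)-L(w_t))+\eta^2\|g_t\|^2.$$
If $L$ is $G$-Lipschitz, summing yields $\inf_tL(w_t)\le L^*+\eta G^2/2$. For small $\eta$, some iterate thus lies in $\Omega$. The Hessian of $L$ is bounded within a fixed distance of $\Omega$, and steps have length at most $\eta G$. So for small $\eta$ we have $L(w_{t+1})\le L(w_t)-\frac\eta2\|g_t\|^2$ from then on. Take $b_t=\eta^2\|g_t\|^2$. ∎

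The main step is to determine the norm needed to reach a given accuracy,
$$N(\delta)=\min\{\|w\|:L(w)\le L^*+\delta\}.$$

**Lemma 3.** *Every instance with $k$ shapes satisfies exactly one of*
$$1+N(\delta)\asymp\delta^{-a}\quad\text{for some }a\in\mathcal A_k^\circ,\tag{3}$$
$$N(\delta)\asymp\Lambda\,(\Lambda/\delta)^{a}\quad\text{for some }a\in\mathcal A_k.\tag{4}$$

**Definition 2.** Put $\rho=a/(2a+1)$. The *growth law* of the instance is $R(t)=t^\rho$ in case (3) and $R(t)=t^\rho(\log t)^{1-\rho}$ in case (4).

**Theorem 1.** *Consider any instance, with growth law $R$, and any sequence satisfying Assumption 1.*

1. *If $R=1$, then $w_t$ converges to a minimizer of $L$.*
2. *If $R=\log t$, then $L(w_t)-L^*=O(t^{-1}\log^2t)$, and $w_t/\log t$ converges to the nonzero vector*
$$\hat w=\arg\min\{\|w\|:\ m_i(w)\ge0\ (i\in B),\ \ m_i(w)\ge1\ (i\notin B)\}.\tag{5}$$
3. *Otherwise $\frac13\le\rho\le\frac{2^k-1}{2^{k+1}-1}$, and*
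$$\frac{w_t}{R(t)}\to\eta^\rho\,w_\infty,\qquad L(w_t)-L^*\asymp\frac{R(t)^2}{t}.$$
*The vector $w_\infty$ is nonzero, depends only on the instance, and satisfies $\min_im_i(w_\infty)=0$.*

When the RM classifier exists, part 2 applies and (5) is that classifier. The first two laws occur already without perturbation. The next theorem shows that all the others occur as well.

**Theorem 2.** *Let $a>0$ and $\rho=a/(2a+1)$. If $a\in\mathcal A_k$, some instance with at most $k$ shapes has growth law $t^\rho(\log t)^{1-\rho}$. If $a\in\mathcal A_k^\circ$, some such instance has growth law $t^\rho$. These instances are regular and their unperturbed data are separable. Their RM classifier exists once all radii are multiplied by any factor in $[0,1)$.*

**Remark 1.** By Lemma 1, the positive exponents over all instances are exactly $\mathbb Q\cap[1/3,1/2)$. By Lemma 2, ordinary GD with a small constant step realizes each of them. Listing the ladders with at most three elements gives the following positive exponents.

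| Shapes | Law $t^\rho$ | Law $t^\rho(\log t)^{1-\rho}$ |
|---|---|---|
| 1 | $\frac13$ | $\frac13$ |
| 2 | $\frac13,\frac37$ | $\frac13,\frac25,\frac37$ |
| 3 | $\frac13,\frac5{13},\frac37,\frac5{11},\frac7{15}$ | $\frac13,\frac4{11},\frac38,\frac5{13},\frac25,\frac37,\frac49,\frac5{11},\frac6{13},\frac7{15}$ |

**Remark 2.** A positive exponent requires $\max_{\|w\|=1}\min_im_i(w)=0$, but nearby instances follow the same law for a polynomially long time. Change the radii by at most $\gamma$, so that the new loss satisfies $|\tilde L(w)-L(w)|\le C\gamma\|w\|$. By convexity, the two gradient flows from a common starting point obey $\frac d{dt}\|w-\tilde w\|^2\le C\gamma(\|w\|+\|\tilde w\|)$. Their largest distance $D$ up to time $t$ thus satisfies $D^2\le C\gamma t(R(t)+D)$. Hence $D=o(R(t))$ whenever $\gamma=o(R(t)/t)$.

**Remark 3.** On an instance that is not regular, explicit GD may keep crossing the kinks of $L$ and violate Assumption 1. We make no claim about such sequences. Gradient flow and implicit GD are covered without exception.

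### C. Euclidean Balls

We now return to the setting of [1].

**Theorem 3.** *Let $\mathcal S_i=\epsilon_i\mathcal B$, and let the unperturbed data be separable. Suppose that neither the RM classifier nor a minimizer of $L$ exists. Then exactly one unit vector $u$ satisfies $x_i^Tu\ge\epsilon_i$ for all $i$. Put*
$$T=\{i:x_i^Tu=\epsilon_i\},\qquad F(v)=\sum_{i\in T}\ell(x_i^Tv)\quad(v\perp u).$$
*Run GD with sufficiently small $\eta$. Write $w_t=r_tu+v_t$ with $v_t\perp u$, and let $\theta_t=\big\|w_t/\|w_t\|-u\big\|$.*

1. *If $0$ minimizes $F$, then $R(t)=\log t$ and $\theta_t=O(\sqrt{\log t/t})$.*
2. *If $F$ has a minimizer and the shortest one, $v^*$, is nonzero, then $\theta_t\asymp t^{-1/3}$. Moreover, with $\mu=\sum_{i\in T}\epsilon_i|\ell'(x_i^Tv^*)|$,*
$$v_t\to v^*,\qquad r_t\sim\big(\tfrac32\eta\mu\|v^*\|^2\,t\big)^{1/3}.$$
3. *If $F$ has no minimizer, then $R(t)=t^{1/3}(\log t)^{2/3}$ and $\theta_t\asymp(\log t/t)^{1/3}$.*

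**Remark 4.** Let $w_M$ be the max-margin classifier, and give all points the radius $1/\|w_M\|$, at which the RM classifier ceases to exist [1, Lemma 2]. If some point is not a support vector, then $L(w+w_M)<L(w)$ for all $w$. Theorem 3 then applies with $u=w_M/\|w_M\|$, so GD finds the max-margin direction at a polynomial rate with a fixed radius. The polynomial rate in [5] uses a radius tuned to the number of iterations.

## V. Proof of Lemma 3

### A. A decomposition of the excess loss

The following splitting of the data is a robust analogue of the one in [4]. Take a minimizing sequence $w^{(r)}$. Its robust margins are bounded below. After passing to a subsequence, $m_i(w^{(r)})$ tends to a finite $m_i^*$ for $i$ in some set $B$, and to $+\infty$ for $i\notin B$. Thus $L^*=\sum_{i\in B}\ell(m_i^*)$. Put $q_i=-\ell'(m_i^*)>0$.

Let $\theta>0$ and $w\in\mathbb R^p$. Evaluating $L$ at $w^{(r)}+\theta w$ and at $\theta w^{(r)}$, and letting $r\to\infty$, gives
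$$L^*\le\sum_{i\in B}\ell(m_i^*+\theta m_i(w)),\qquad L^*\le\sum_{i\in B}\ell(\theta m_i^*).$$
Differentiating at $\theta=0$ and $\theta=1$ respectively, we obtain
$$\sum_{i\in B}q_im_i(w)\le0\quad\text{for all }w,\qquad\sum_{i\in B}q_im_i^*=0.\tag{6}$$

Let $\lambda_j=\sum_{i\in B,\,j(i)=j}q_i\epsilon_i$ and $J=\{j:\lambda_j>0\}$. By (6), the linear form $\sum_Bq_ix_i^Tw$ is bounded by the support function of $\sum_J\lambda_jA_j^T\mathcal B$. Hence $\sum_Bq_ix_i=\sum_J\lambda_jA_j^T\xi_j$ for some $\xi_j\in\mathcal B$. Set $\xi_j=0$ for $j\notin J$, and define
$$h_j(w)=\|A_jw\|-\xi_j^TA_jw\ge0,\qquad\tilde x_i=x_i-\epsilon_iA_{j(i)}^T\xi_{j(i)}.$$
Then
$$m_i(w)=\tilde x_i^Tw-\epsilon_ih_{j(i)}(w),\qquad\sum_Bq_i\tilde x_i=0,\qquad\sum_J\lambda_jh_j=-\sum_Bq_im_i.\tag{7}$$
For $i\in B$, either $\epsilon_i=0$ or $j(i)\in J$.

The convex function $D_i(u)=\ell(u)-\ell(m_i^*)+q_i(u-m_i^*)$ is nonnegative and vanishes only at $m_i^*$. By (6) and (7),
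$$L(w)-L^*=\sum_{i\in B}D_i(m_i(w))+\sum_{j\in J}\lambda_jh_j(w)+\sum_{i\notin B}\ell(m_i(w)).$$
So, uniformly over all $w$ with $L(w)\le L^*+\delta$, as $\delta\to0$,
$$h_j(w)=O(\delta)\ \ (j\in J),\qquad\tilde x_i^Tw=m_i^*+o(1)\ \ (i\in B),\qquad m_i(w)\ge\Lambda-1\ \ (i\notin B).\tag{8}$$
In particular, $B$ does not depend on the minimizing sequence.

### B. Reduction to two cone programs

For $c\in\{0,1\}$ and $s\ge1$, let $z_c(s)$ be the shortest solution of
$$m_i(w)\ge c\,m_i^*-1/s\ \ (i\in B),\qquad m_i(w)\ge1-c\ \ (i\notin B).\tag{9}$$
For large $r$, the vector $w^{(r)}$ solves (9) with $c=1$. If $B\ne[n]$, the vector $w^{(r)}/\min_{i\notin B}m_i(w^{(r)})$ solves it with $c=0$. If $B=[n]$, then $z_0=0$.

Both curves are semialgebraic and have nondecreasing norm. By (T1), $1+\|z_1(s)\|\asymp s^{a_1}$ and, if $B\neq[n]$, $\|z_0(s)\|\asymp s^{a_0}$, with rational $a_0,a_1\ge0$. We claim that
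$$1+N(\delta)\asymp\delta^{-a_1}+\Lambda(\Lambda/\delta)^{a_0},\tag{10}$$
where the last term is omitted if $B=[n]$.

*Upper bound.* By superadditivity, $z_1(1/\delta)+\Lambda z_0(\Lambda/\delta)$ has margins at least $m_i^*-2\delta$ on $B$ and at least $\Lambda$ elsewhere. Its loss is at most $L^*+2n\delta$.

*Lower bound.* Let $K_j$ be the ray $\mathbb R_+\xi_j$ if $\|\xi_j\|=1$, and $\{0\}$ otherwise. With $d_j(w)=\operatorname{dist}(A_jw,K_j)$, we have, uniformly in $w$,
$$h_j(w)\,\|A_jw\|\asymp d_j(w)^2.\tag{11}$$
Indeed, if $\|\xi_j\|=1$ and $\xi_j^TA_jw\ge0$, then $d_j^2=h_j\cdot(\|A_jw\|+\xi_j^TA_jw)$. In all other cases $d_j=\|A_jw\|\asymp h_j$.

For $I\subseteq J$, consider the polyhedra
$$P_I^c=\{v:\ \tilde x_i^Tv=c\,m_i^*\ (i\in B),\ \ A_jv\in K_j\ (j\in I)\}.$$
By (T2), there is a $\theta>0$ with the following property for every $I$. If $|\tilde x_i^Tw-m_i^*|\le\theta$ on $B$ and $d_j(w)\le\theta$ on $I$, then $P_I^1$ has a point within distance $1$ of $w$.

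Now let $L(w)\le L^*+\delta$ with $\delta$ small, and take $I=\{j\in J:d_j(w)\le\theta\}$. By (8), some $v_1\in P_I^1$ lies within distance $1$ of $w$. The polyhedron $P_I^1$ is the sum of a polytope and its recession cone $P_I^0$. So some $v_0\in P_I^0$ lies within distance $C$ of $w$.

For $j\in I$ we have $h_j(v_c)=0$. For $j\in J\setminus I$ we have $d_j(w)>\theta$, so $\|A_jw\|\ge1/(C\delta)$ by (8) and (11). Therefore $\|A_jv_c\|\ge\frac12\|A_jw\|$ and $d_j(v_c)\le Cd_j(w)$. By (11) again, $h_j(v_c)=O(\delta)$. It follows from (7) and (8) that
$$m_i(v_c)\ge c\,m_i^*-C\delta\ \ (i\in B),\qquad m_i(v_c)\ge\Lambda/2\ \ (i\notin B).$$
Comparing $v_1$ and $2v_0/\Lambda$ with (9) gives
$$\|v_1\|\ge\|z_1(1/(C\delta))\|,\qquad\|v_0\|\ge\tfrac\Lambda2\|z_0(\Lambda/(2C\delta))\|.$$
Since $\|w\|\ge\|v_c\|-C$, this proves (10).

From now on, fix $c=1$ if $B=[n]$ or $a_1>a_0$, and $c=0$ otherwise. Put $a=a_c$. Then (10) has the form (3) if $c=1$ and the form (4) if $c=0$. It remains to construct, when $a>0$, a ladder of height $a$ with at most $k$ elements, which is strict if $c=1$.

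### C. From the exponent to a ladder

We read midpoint relations off leading exponents, as in the theory of tropical spectrahedra [15]. If these relations contain no ladder, we deform the exponents and obtain solutions of (9) that are too short.

*Step 1: an optimal curve.* Call a curve $w(s)$ *admissible* if
$$m_i(w(s))\ge c\,m_i^*-O(1/s)\ \ (i\in B),\qquad\liminf_{s\to\infty}m_i(w(s))>0\ \ (i\notin B).$$
An admissible curve, multiplied by a constant if $c=0$, eventually solves (9) at the parameter $s/C$. Its norm is therefore at least of order $s^a$.

Fix a semialgebraic admissible curve $w=w(s)$ of degree $a$ as follows. If $c=0$ or $B=[n]$, take $z_c$. Otherwise take $z_1(s)+s^\sigma z_0(s^{1+\sigma})$, with a rational $\sigma>0$ such that $\sigma+(1+\sigma)a_0<a_1$. In this last case,
$$m_i(w(s))\ge s^\sigma\qquad(i\notin B).\tag{12}$$

By (6) and (7), $h_j(w)=O(1/s)$ for $j\in J$. For $i\in B$, the quantities $\tilde x_i^Tw-c\,m_i^*$ are at least $-O(1/s)$, and their sum with weights $q_i$ is zero. Hence
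$$\tilde x_i^Tw=c\,m_i^*+O(1/s)\qquad(i\in B).\tag{13}$$

*Step 2: one triple for each shape.* Let $\zeta_j=\lim A_jw/\|A_jw\|$ if $\deg A_jw\ge0$, and let $\zeta_j=0$ otherwise. Define
$$\alpha_j=\zeta_j^TA_jw,\qquad\beta_j=A_jw-\alpha_j\zeta_j,\qquad\gamma_j=\|A_jw\|-\alpha_j\ge0,$$
and put $e_j=\deg\beta_j$. If $e_j\ge0$, then $e_j^+:=\deg\alpha_j$ exceeds $e_j$, and
$$\gamma_j\sim\frac{\|\beta_j\|^2}{2\alpha_j}\sim\kappa_js^{e_j^-},\qquad e_j^-:=2e_j-e_j^+,\quad\kappa_j>0.$$
If $j\in J$ and $\deg A_jw\ge0$, then $h_j(w)\to0$ forces $\zeta_j=\xi_j$, so $\gamma_j=h_j(w)$. In particular,
$$e_j^-\le-1\quad\text{whenever }j\in J\text{ and }e_j\ge0.\tag{14}$$

Call $j$, and its triple $(e_j^-,e_j,e_j^+)$, *active* if $e_j\ge0$ and one of the following holds: $e_j^-=-1$; $e_j^->0$; or $e_j^-=0$ and $c=0$.

Let $\mathcal E$ consist of $0$ and all nonnegative exponents in the expansions of $w,\gamma_1,\dots,\gamma_k$. This set is finite and its maximum is $a$. All entries of active triples lie in $\mathcal E\cup\{-1\}$.

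*Step 3: a ladder or a deformation.* Start from $\mathcal E\setminus\{a\}$. Delete an element if it is not the middle of an active triple whose two ends each lie in the current set or in $\{-1,a\}$. Repeat as long as possible, and let $E$ be what remains. Then $|E|\le k$. If $0\in E$, this is the required ladder.

Suppose instead that $0$ was deleted. Define $\chi=2^{-r}$ on the $r$-th deleted element, and $\chi=0$ on $E\cup\{-1,a\}$. If the middle of an active triple was deleted, then one of its ends was deleted earlier. Hence every active triple satisfies $2\chi(e_j)\le\chi(e_j^-)+\chi(e_j^+)$.

For a small $\tau>0$, set
$$\phi(e)=e+\tau\big(\chi(e)-(1+e)\chi(0)\big).$$
This function is strictly increasing on $\mathcal E\cup\{-1\}$. It fixes $-1$ and $0$, and it satisfies
$$\phi(a)<a,\qquad2\phi(e_j)\le\phi(e_j^-)+\phi(e_j^+)\quad\text{for active }j.\tag{15}$$

*Step 4: the deformed curve is admissible.* On Puiseux series whose nonnegative exponents lie in $\mathcal E$, define the linear map
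$$\Phi\Big(\sum_ec_es^e\Big)=\sum_{e\in\mathcal E}2^{e^2}c_e\,s^{\phi(e)}.$$
It discards negative powers and fixes constants. It also preserves the sign of the leading coefficient of any series of nonnegative degree.

Let $w'=\Phi w$. Then $A_jw'=(\Phi\alpha_j)\zeta_j+\Phi\beta_j$. Put $\gamma_j'=\|A_jw'\|-\Phi\alpha_j$. If $e_j<0$, then $\gamma_j'=0$ for large $s$. Otherwise,
$$\gamma_j'\sim2^{2e_j^2-(e_j^+)^2}\kappa_js^{f_j},\qquad f_j:=2\phi(e_j)-\phi(e_j^+)=e_j^-+O(\tau).\tag{16}$$

We first check the indices in $B$. For $j\in J$ we have $h_j(w')=\gamma_j'$. If $e_j\ge0$, then $f_j\le-1$. Indeed, by (14), either $e_j^-=-1$ and (15) applies, or $e_j^-<-1$ and $\tau$ is small. So $h_j(w')=O(1/s)$. Also $\tilde x_i^Tw'=c\,m_i^*$ for $i\in B$, by (13). By (7), the conditions on $B$ hold.

Now let $i\notin B$ and $j=j(i)$. We have
$$m_i(w')=\Phi(m_i(w))+\epsilon_i(\Phi\gamma_j-\gamma_j').$$
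The first term has a positive limit, possibly infinite, and $\Phi\gamma_j\ge0$ for large $s$. There are three cases.

- If $e_j<0$ or $e_j^-<0$, then $\gamma_j'\to0$ for small $\tau$.
- If $j$ is active and $e_j^-\ge0$, then $\Phi\gamma_j\sim2^{(e_j^-)^2}\kappa_js^{\phi(e_j^-)}$. We have $f_j\le\phi(e_j^-)$ by (15), and $2e_j^2-(e_j^+)^2<(e_j^-)^2$ by strict convexity. So (16) gives $\gamma_j'\le\Phi\gamma_j$ for large $s$.
- In the remaining case, $c=1$ and $e_j^-=0$. Then $\gamma_j'=O(s^{C\tau})$. For small $\tau$ this is negligible next to $\Phi(m_i(w))$, whose degree is at least $\sigma-C\tau$ by (12).

In each case $\liminf m_i(w')>0$. So $w'$ is admissible, while $\|w'\|=O(s^{\phi(a)})=o(s^a)$. This contradicts Step 1. Hence $0\in E$. ∎

## VI. Proof of Theorem 1

Put $\delta_t=R(t)^2/t$, which tends to zero. Since $a(1-2\rho)=\rho$, Lemma 3 gives
$$1+N(C\delta_t)\asymp R(t)\quad\text{for every fixed }C>0.\tag{17}$$
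Let $v$ be the shortest vector with $L(v)\le L^*+\delta_t$. Summing (2) and using monotonicity gives
$$\|w_t-v\|^2+2\eta(t-t_0)(L(w_t)-L^*)\le\|w_{t_0}-v\|^2+2\eta t\delta_t+C=O(R(t)^2).$$
Together with (17), this shows
$$L(w_t)-L^*=O(\delta_t),\qquad1+\|w_t\|\asymp R(t).\tag{18}$$

**Case 1: $R=1$.** By (18), the iterates have a limit point $v$ that minimizes $L$. By (2), $\|w_t-v\|^2+\sum_{r\ge t}b_r$ is nonincreasing, so $w_t\to v$.

**Case 2: $R=\log t$.** Here $B\ne[n]$, and both curves $z_0,z_1$ are bounded. A limit point of $z_0$ is feasible in (5), so $\hat w$ exists and is nonzero. Let $z$ be a limit point of $z_1$, and put $v_t=z+\hat w\log t$. Superadditivity gives $L(v_t)\le L^*+n/t$.

As in [1], [3], we bound the residual $\Delta_t=w_t-v_t$. By (8) and (18), the sequence $w_t/\log t$ is bounded and all its limit points are feasible in (5). Every feasible $v$ satisfies $\hat w^Tv\ge\|\hat w\|^2$, so $\hat w^T\Delta_t\ge-o(\log t)$.

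Apply (2) with $v=v_t$, noting that $w_{t+1}-v_t=\Delta_{t+1}+\hat w\log(1+1/t)$. This gives
$$\|\Delta_{t+1}\|^2\le\|\Delta_t\|^2+\frac{2\eta n}t+b_t+\frac{o(\log t)}t.$$
Summing yields $\|\Delta_t\|=o(\log t)$.

**Case 3: $\rho>0$.** The range of $\rho$ follows from Lemma 1. There is no minimizer, and $N(L(w_t)-L^*)\le\|w_t\|=O(N(\delta_t))$. Since $a>0$, Lemma 3 and (18) give $L(w_t)-L^*\asymp\delta_t$.

To prove convergence we compare with the regularization path, in the spirit of [8]. Let $\bar w(s)$ minimize $\|w\|^2+2s(L(w)-L^*)$. By (17), the minimum value is $O(R(s)^2)$. Thus $L(\bar w(s))-L^*=O(\delta_s)$, and (17) gives $\|\bar w(s)\|\asymp R(s)$.

By (T3), $\bar w(s)/R(s)$ tends to a vector $\bar u\ne0$. Each coordinate of $\bar w'(s)/R'(s)$ also has a limit, and l'Hôpital's rule shows that $\bar w'(s)/R'(s)\to\bar u$. Moreover, $R'(s)\sim\rho R(s)/s$.

Put $s_t=\eta t/\rho$, $v_t=\bar w(s_t)$ and $\bar g_t=-v_t/s_t$. By optimality, $\bar g_t\in\partial L(v_t)$. The preceding limits give
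$$v_{t+1}=v_t-\eta\bar g_t+\omega_t,\qquad\|\omega_t\|=o(R(t)/t).$$
Let $\Delta_t=w_t-v_t$. Insert $v=v_t$ and $L(v_t)-L(w_{t+1})\le-\bar g_t^T(w_{t+1}-v_t)$ into (2). Completing the square gives
$$\|\Delta_{t+1}+\omega_t\|^2\le\|\Delta_t\|^2+b_t+\eta^2\|\bar g_t\|^2.$$
Since $\rho<1/2$, the tails $H_t=\sum_{r\ge t}(b_r+\eta^2\|\bar g_r\|^2)$ are finite. By the triangle inequality,
$$\sqrt{\|\Delta_{t+1}\|^2+H_{t+1}}\le\sqrt{\|\Delta_t\|^2+H_t}+\|\omega_t\|.$$
Since $\rho>0$, summing gives $\|\Delta_t\|=o(R(t))$. Hence $w_t/R(t)\to\eta^\rho w_\infty$ with $w_\infty=\rho^{-\rho}\bar u$.

Finally, the margins $m_i(w_t)$ are bounded below, so $m_i(w_\infty)\ge0$ for all $i$. The set $B$ is nonempty, since otherwise (9) would not depend on $s$ and $a$ would be zero. So (6) gives $\min_im_i(w_\infty)=0$. ∎

## VII. Proof of Theorem 2

The construction adapts the standard representation of geometric means by second-order cones (see [14]). Let $E$ be a ladder of height $a$. Index the coordinates of $w$ by $E\cup\{a\}$, writing them as $w[e]$. For $e\in E$, define
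$$f_e(w)=\begin{cases}w[e^+]-\sqrt{w[e^+]^2+w[e]^2},&e^-=-1,\\[2pt] w[e^+]+w[e^-]-\sqrt{(w[e^+]-w[e^-])^2+4w[e]^2},&e^-\ge0.\end{cases}$$
We call these the first and the second type. Each $f_e$ is the robust margin of a point whose perturbation set is a planar ellipse. We use two instances, each with $|E|$ shapes.

- *Instance I* has the robust margins $f_e$ for $e\in E$, and the unperturbed margins $w[e]$ for $e\in E\cup\{a\}$.
- *Instance II* is defined when the ladder is strict. It replaces the two margins $f_0$ and $w[0]$ by three: two copies of $f_0+w[0]$ and one of $f_0-w[0]$.

A margin of the first type is nonpositive, so its loss is at least $\log2$. The three new points of Instance II have total loss at least $2\ell(w[0])+\ell(-w[0])$, which is uniquely minimized at $w[0]=\log2$. All other losses are at least zero. Let $L_0$ be the resulting lower bound on $L$.

*Upper bound on $N$.* Let $M=K\Lambda$ in Instance I, with $K$ a large constant, and let $M=\log2$ in Instance II. Take
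$$w[e]=2^{e^2}M\,(M/\delta)^e.\tag{19}$$
For the first type, $|f_e|\le w[e]^2/(2w[e^+])=O(\delta)$. For the second type, $w[e]^2=\theta_e\,w[e^-]w[e^+]$ with a constant $\theta_e<1$. Rationalizing the square root then gives
$$f_e\ge\frac{4(w[e^-]w[e^+]-w[e]^2)}{2(w[e^-]+w[e^+])}\ge(1-\theta_e)\,w[e^-].$$
So all margins of the second type and all unperturbed margins are at least $\Lambda$. In Instance I this holds by the choice of $K$. In Instance II it holds because strictness makes them grow like powers of $1/\delta$.

Thus $L(w)\le L_0+O(\delta)$. It follows that $L^*=L_0$ and $N(\delta)=O(M(M/\delta)^a)$.

*Lower bound on $N$.* Suppose $L(w)\le L^*+\delta$. Then each of the lower bounds above is met within $\delta$. In particular, $w[e]\ge\Lambda-1$ for $e>0$. The same holds for $w[0]$ in Instance I, while $w[0]=\log2+o(1)$ in Instance II.

For the second type we get $f_e\ge0$, which gives $w[e]^2\le w[e^-]w[e^+]$. For the first type we get $|f_e|\le2\delta$, because $|\ell'|\ge1/2$ on $(-\infty,0]$. This gives $w[e]^2\le C\delta\,w[e^+]$. Setting $w[-1]=C\delta$, we obtain
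$$2\log w[e]\le\log w[e^-]+\log w[e^+]\qquad(e\in E).$$
So $\log w[\cdot]$ is a submartingale along the walk of Lemma 1. By (1),
$$\log w[0]\le\frac1{a+1}\log w[a]+\frac a{a+1}\log(C\delta).$$
That is, $w[a]\ge w[0]^{a+1}(C\delta)^{-a}$. Hence $N(\delta)\asymp M(M/\delta)^a$, which gives the two growth laws.

*The remaining claims.* All coordinates exceed $1/2$ on $\{L\le L^*+\delta\}$ for small $\delta$, so both instances are regular. Now multiply the radii by $\theta\in[0,1)$. No margin decreases. At the point (19), the margins containing an $f_e$ of the first type are bounded before the change, and they gain at least $(1-\theta)w[e^+]\to\infty$. So all margins are positive for small $\delta$, and the RM classifier exists. The case $\theta=0$ gives separability. ∎

## VIII. Proof of Theorem 3

The instance is regular, so Theorem 1 applies. Since there is no minimizer, $\|w_t\|\to\infty$ and $w_t/\|w_t\|$ tends to a unit vector $u$ with all $m_i(u)\ge0$.

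The set $B$ is nonempty because the RM classifier does not exist. Also $\lambda_1>0$, since otherwise (6) would contradict separability. By (7), a unit vector with nonnegative margins satisfies $h_1=0$, and so it equals $\xi_1$. Its margins vanish on $B$. This proves that $u$ is unique and that $B\subseteq T$.

Write $w=ru+v$ with $v\perp u$. Then
$$h_1(w)=\|w\|-r\ge\frac{\|v\|^2}{2\|w\|},\qquad m_i(w)=x_i^Tv-\epsilon_ih_1(w)\quad(i\in T).\tag{20}$$
Hence $L(w)\ge F(v)$. For fixed $v$ we have $L(ru+v)=F(v)+O(1/r)$ as $r\to\infty$, so $L^*=\inf F$. By (8) and (20), every $w$ with $L(w)\le L^*+\delta$ satisfies
$$\|w\|\ge\|v\|^2/(C\delta).\tag{21}$$
By (8) and (18), we also have
$$\frac{\|v_t\|^2}{\|w_t\|^2}\le\theta_t^2=\frac{2h_1(w_t)}{\|w_t\|}=O\Big(\frac{R(t)}t\Big).\tag{22}$$

**Case 1.** The excess $L(ru)-L^*$ decays exponentially in $r$, so $N(\delta)=O(\Lambda)$. As there is no minimizer, $R=\log t$. Now apply (22).

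**Case 2.** The points $ru+v^*$ give $N(\delta)=O(1/\delta)$. Since $F(0)>L^*$, near-minimizers have $\|v\|$ bounded away from zero, and (21) gives the matching lower bound. So $R=t^{1/3}$, and (22) gives $\theta_t\asymp t^{-1/3}$.

Let $V$ be the span of the projections of the $x_i$, $i\in T$, onto $u^\perp$. The function $F$ depends only on the component in $V$, and it is strictly convex on $V$. Since $F(v_t)\to\inf F$, that component of $v_t$ tends to $v^*$.

Put $q_{i,t}=|\ell'(m_i(w_t))|$ and $\mu_t=\sum_i\epsilon_iq_{i,t}$. The GD update reads
$$w_{t+1}=\Big(1-\frac{\eta\mu_t}{\|w_t\|}\Big)w_t+\eta\sum_iq_{i,t}x_i.\tag{23}$$
For $i\notin T$ we have $q_{i,t}\le\exp(-t^{1/3}/C)$ for large $t$. Together with (20), this shows $\mu_t\to\mu$. We have $\mu>0$ because $\lambda_1>0$ and $B\subseteq T$.

Project (23) onto $(V+\mathbb Ru)^\perp$. The last term becomes summable, while $\sum_t\mu_t/\|w_t\|=\infty$. So this component tends to zero, and $v_t\to v^*$.

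Projecting (23) onto $u$ gives
$$r_{t+1}-r_t=\eta\mu_t\Big(1-\frac{r_t}{\|w_t\|}\Big)+\eta\sum_{i\notin T}q_{i,t}\,m_i(u)\sim\frac{\eta\mu\|v^*\|^2}{2r_t^2}.$$
Hence $r_{t+1}^3-r_t^3\to\frac32\eta\mu\|v^*\|^2$, which yields the stated asymptotics.

**Case 3.** Suppose that $T=B$. By (8), the linear system $x_i^Tv=m_i^*$ ($i\in T$), $v\perp u$, can be solved to any accuracy. By (T2) it can then be solved exactly, and a solution minimizes $F$. This is excluded, so some $i$ lies in $T\setminus B$.

For this $i$, (8) and (20) give $x_i^Tv\ge\Lambda-1$ whenever $L(w)\le L^*+\delta$. By (21), $N(\delta)\ge\Lambda^2/(C\delta)$. Since $\mathcal A_1=\{0,1\}$, Lemma 3 leaves only $R(t)=t^{1/3}(\log t)^{2/3}$. The same inequality for $x_i^Tv$, together with (18), gives $\|v_t\|\ge(\log t)/C$. Then (22) yields $\theta_t\asymp(\log t/t)^{1/3}$. ∎
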